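\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Pn}{\mathbf P_n}
\newcommand{\one}{\mathbf 1}

\title{\Large\textbf{A Short Proof of the Existence and Convergence of Optimal
Actuator and Observation Locations on a Finite-Time Horizon}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the results of Wu, Jacob and Elbern on optimal locations for
time-varying systems in Hilbert spaces. It rests on a least-squares formula and uses no
Riccati equation, feedback or filter gain. If a bounded input operator depends
continuously on a location in a compact set, an optimal location exists for the operator
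norm of the Riccati operator. The same holds for the nuclear norm if the terminal weight
is nuclear and the Hilbert--Schmidt norm of the output operator is square integrable.
Suppose further that the output operator is compact, that the approximating evolution
operators are uniformly bounded with strongly convergent adjoints, and that the terminal
weights converge in the norm in question. Then the approximate costs converge uniformly
in the location, and their minimizers approach the set of optimal locations. Under the
dual assumptions the same formula covers the Kalman filter and smoother. Examples show
that the few corrections we make to the original statements are needed.
\end{abstract}

\noindent
\textbf{Keywords:} Actuator and sensor location, approximation, Kalman filter, Kalman
smoother, least squares, linear-quadratic control

\section{Introduction}

When a controller or an estimator is designed for a distributed system, the places at
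which one acts and measures are themselves design parameters. They have to be computed
from a finite-dimensional model, so one has to know that a best location exists and that
the computed locations approach it as the model is refined. Morris \cite{Morris} studied
these questions for the linear-quadratic cost of time-invariant systems on an infinite
horizon. Wu, Jacob and Elbern \cite{WJE} treated time-varying systems on a finite horizon,
with the operator norm and the nuclear norm of the Riccati operator as criteria, and
extended the results to the Kalman filter and smoother. Burns and Rautenberg
\cite{BR1}, \cite{BR2} developed a theory of the Riccati integral equation in Schatten
classes and applied it to sensor placement. All these works argue through the Riccati
equation. The proofs in \cite{WJE} start from Gibson's theorem \cite{Gibson} on the strong
convergence of Riccati operators. They pass to the feedback gains, then by a perturbation
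series to the closed-loop evolution operators, and then back to the Riccati operators.
The two norms, the change of location and the discretization are handled by separate
arguments, and the smoother requires a derivation of its gain and further estimates.

The optimal cost also has the explicit form $\Psi^*(I+\Lambda\Lambda^*)^{-1}\Psi$, where
$\Psi$ is the output map and $\Lambda$ the input-output map of the open-loop system. This
goes back at least to Salamon \cite{Salamon}, and formulas of this type underlie the
approximation theory of Lasiecka and Triggiani \cite{LT}. Massoudi, Opmeer and Reis
\cite{MOR} used the open-loop problem to prove convergence of an iteration for the
algebraic Riccati equation. Stillfjord \cite{Stillfjord} used the formula, with a terminal
weight, to bound singular values on a finite horizon. These are the closest precedents for
our method. We also borrow the Hilbert--Schmidt property of the output map \cite{CS}, the
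square root inequality of Powers and St\o rmer \cite{PS}, and the duality argument of
Kalman and Bucy \cite{KB}. What we need of each is proved below. Our contribution is to
show that these tools settle the location problem directly. The location does not enter
$\Psi$, and $\Lambda$ is an integral of $\Psi$ against the input operator. Hence the
convergence of $\Psi$, which is a linear question, gives convergence of the cost uniformly
in the location. Allowing two different times in the formula gives the smoother.

In this paper we reprove the whole existence and convergence result of \cite{WJE}, that
is, Theorems 2.2, 2.7, 3.2, 3.3, 3.5, 3.6 and 6.1--6.4 there. All numbers and comments
refer to the arXiv version. Read literally, some of these statements are false, and we
make the following four corrections.
\begin{enumerate}
\item Existence requires continuity at every location, not just at one, and the optimal
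location may depend on the times considered.
\item Approximate optimal locations converge to the set of optimal locations. Convergence
of the whole sequence to a point is asserted when the optimal location is unique.
\item For the operator norm, the terminal weights have to converge in norm. The analogous
assumption for the nuclear norm is already made in \cite{WJE}.
\item The bound on the approximating evolution operators is uniform in time, which is how
the proofs in \cite{WJE} use it.
\end{enumerate}
Otherwise our assumptions are weaker. The input operators need not be compact, the input
space need not be finite-dimensional, and only one of the two convergence assumptions on
the evolution operators is used.

Existence of optimal actuator locations is proved in Section \ref{sec:ex} and their
convergence in Section \ref{sec:conv}. In Section \ref{sec:dual} we identify the error
covariances of the filter and the smoother, and in Section \ref{sec:obs} we read off the
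results on observation locations. Finally, Section \ref{sec:examples} shows by examples
that none of the four corrections can be dropped.

\section{Existence of optimal control locations}\label{sec:ex}

All spaces are real Hilbert spaces, and the state space $X$ is separable. We write
$\|\cdot\|=\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator,
Hilbert--Schmidt and nuclear norms. The index $p$ is always $1$ or $\infty$, so that $2p$
is $2$ or $\infty$, and
\begin{equation}\label{holder}
\|S_1^*AS_2\|_p\le \|S_1\|_{2p}\,\|A\|\,\|S_2\|_{2p}.
\end{equation}
The strongly measurable, essentially bounded functions from $[a,b]$ to $\mathcal L(U,X)$
form the space $L^\infty_s(a,b;U,X)$, with norm $\|\cdot\|_{L^\infty}$.

\begin{definition}
Let $\Gamma=\{(t,s): a\le s\le t\le b\}$. An \emph{evolution operator} is a map
$T:\Gamma\to\mathcal L(X)$ which is weakly continuous in each variable, is bounded by some
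$\lambda<\infty$, and satisfies $T(t,t)=I$ and $T(t,\sigma)T(\sigma,s)=T(t,s)$.
\end{definition}

The mild evolution operators of \cite{WJE} are the strongly continuous ones. Weak
continuity has the advantage of passing to adjoints, and it is enough for the integrals
below. Indeed, if $T$ is extended by $I$ to $[a,b]^2$, then
$\langle y,T(\cdot,\cdot)x\rangle$ is separately continuous, hence Borel, and
$T(\cdot,\cdot)x$ is strongly measurable by Pettis' theorem.

Let $\Omega\subset\mathbb R^l$ be compact. To each choice $r\in\Omega^m$ of $m$ locations
there corresponds an input operator $B_r\in L^\infty_s(a,b;U,X)$. Let
$C\in L^\infty_s(a,b;X,Y)$, $G\in\mathcal L(X)$ and $F,F^{-1}\in L^\infty_s(a,b;U,U)$,
where $G$ and $F(s)$ are self-adjoint and nonnegative.

\medskip\noindent
\textbf{Linear-Quadratic Problem:} Given $t\in[a,b]$ and $x_0\in X$, minimize
\[
J_r(t,x_0,u)=\langle x(b),Gx(b)\rangle
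+\int_t^b\|C(s)x(s)\|^2+\langle u(s),F(s)u(s)\rangle\,ds
\]
over $u\in L^2(t,b;U)$, where
\begin{equation}\label{system}
x(\sigma)=T(\sigma,t)x_0+\int_t^\sigma T(\sigma,s)B_r(s)u(s)\,ds,\qquad \sigma\in[t,b].
\end{equation}

The \emph{Riccati operator} $\Pi_r(t)$ is the self-adjoint operator with
$\langle x_0,\Pi_r(t)x_0\rangle=\min_uJ_r(t,x_0,u)$. In the setting of \cite{WJE} it also
solves the integral Riccati equation \cite{Gibson}, but we shall not use this. Its
existence and an explicit formula come from the following standard lemma.

\begin{lemma}\label{ls}
For $\Lambda\in\mathcal L(\mathcal U,Z)$ put $N(\Lambda)=(I+\Lambda\Lambda^*)^{-1}$. Then
$\|N(\Lambda)\|\le1$,
\begin{equation}\label{min}
\min_{u\in\mathcal U}\big(\|z+\Lambda u\|^2+\|u\|^2\big)=\langle z,N(\Lambda)z\rangle,
\qquad z\in Z,
\end{equation}
and $\|N(\Lambda)-N(\tilde\Lambda)\|\le\|\Lambda-\tilde\Lambda\|$ for all
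$\tilde\Lambda\in\mathcal L(\mathcal U,Z)$.
\end{lemma}

\begin{proof}
Write $N=N(\Lambda)$, $\tilde N=N(\tilde\Lambda)$ and $w=Nz$. Then
$z=w+\Lambda\Lambda^*w$, so $\langle z,w\rangle=\|w\|^2+\|\Lambda^*w\|^2$. For
$u=v-\Lambda^*w$ the expression to be minimized is
\[
\|w+\Lambda v\|^2+\|v-\Lambda^*w\|^2=\langle z,w\rangle+\|\Lambda v\|^2+\|v\|^2,
\]
which proves \eqref{min}. Moreover
$0\le\|\Lambda^*w\|^2\le\|z\|\|w\|-\|w\|^2\le\frac14\|z\|^2$. Thus $\|N\|\le1$ and
$\|N\Lambda\|=\|\Lambda^*N\|\le\frac12$, and likewise for $\tilde\Lambda$. The last claim
now follows from
\[
N-\tilde N=N(\tilde\Lambda-\Lambda)\,\tilde\Lambda^*\tilde N
+N\Lambda\,(\tilde\Lambda-\Lambda)^*\tilde N.\qedhere
\]
\end{proof}

We take $Z=X\oplus L^2(a,b;Y)$ and let $\mathcal U_t$ be $L^2(t,b;U)$ with the equivalent
norm $\|u\|_F^2=\int_t^b\langle u,Fu\rangle\,ds$. The output map $\Psi(t):X\to Z$ and the
input-output map $\Lambda_r(t):\mathcal U_t\to Z$ are
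\begin{align*}
\Psi(t)x&=\big(G^{1/2}T(b,t)x,\ \one_{[t,b]}(\cdot)\,C(\cdot)T(\cdot,t)x\big),\\
\Lambda_r(t)u&=\int_t^b\Psi(s)B_r(s)u(s)\,ds .
\end{align*}
Two elementary estimates go with these definitions. First, an operator $S:X\to Z$ of the
form $Sx=(S_0x,S_1(\cdot)x)$ satisfies
\begin{equation}\label{column}
\|S\|_{2p}^2\le\|S_0\|_{2p}^2+\int_a^b\|S_1(s)\|_{2p}^2\,ds .
\end{equation}
To see this, take the supremum of $\|Sx\|^2$ over unit vectors, or its sum over an
orthonormal basis. Second, let $\kappa=\|F^{-1}\|_{L^\infty}^{1/2}$. For
$\Phi\in L_s^\infty(a,b;X,Z)$ and $B\in L_s^\infty(a,b;U,X)$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{cs}
\Big\|\int_t^b\Phi(s)B(s)u(s)\,ds\Big\|
\le\kappa\,\|\Phi\|_{L^2}\|B\|_{L^\infty}\|u\|_F,
\end{equation}
where $\|\Phi\|_{L^2}^2=\int_a^b\|\Phi(s)\|^2ds$. In particular, $\Psi(t)$ and
$\Lambda_r(t)$ are bounded.

By Fubini's theorem, the trajectory \eqref{system} satisfies
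\[
\big(G^{1/2}x(b),\ \one_{[t,b]}Cx\big)=\Psi(t)x_0+\Lambda_r(t)u .
\]
Hence $J_r(t,x_0,u)=\|\Psi(t)x_0+\Lambda_r(t)u\|^2+\|u\|_F^2$. Lemma \ref{ls} shows that
$\Pi_r(t)=\Pi_r(t|t)$, where
\begin{equation}\label{factor}
\Pi_r(\tau|t):=\Psi(\tau)^*\,N(\Lambda_r(t))\,\Psi(\tau),\qquad \tau,t\in[a,b].
\end{equation}
The case $\tau\ne t$ costs nothing more and will give the smoother. For fixed $p$, $\tau$
and $t$ we set
\[
\ell(r)=\|\Pi_r(\tau|t)\|_p,\qquad \hat\ell=\inf_{r\in\Omega^m}\ell(r),
\]
and we call a minimizer of $\ell$ an \emph{optimal location}. For $\tau=t$ these are the
two criteria of \cite{WJE}. For the nuclear norm we need the condition
\begin{equation}\label{N}\tag{N}
G\text{ is nuclear}\quad\text{and}\quad\int_a^b\|C(s)\|_2^2\,ds<\infty .
\end{equation}
The integral is finite if $\dim Y<\infty$, because $\|C(s)\|_2^2\le\|C(s)\|^2\dim Y$.

\begin{theorem}\label{existence}
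Let $p=\infty$, or let $p=1$ and assume \eqref{N}. Then $\|\Pi_r(\tau|t)\|_p<\infty$, and
there is a constant $c$ such that for all $r,\tilde r\in\Omega^m$ and $\tau,t\in[a,b]$
\[
\|\Pi_r(\tau|t)-\Pi_{\tilde r}(\tau|t)\|_p\le c\,\|B_r-B_{\tilde r}\|_{L^\infty}.
\]
Thus $r\mapsto\Pi_r(\tau|t)$ is continuous in $\|\cdot\|_p$ wherever $r\mapsto B_r$ is
continuous in $\|\cdot\|_{L^\infty}$. If the latter holds on all of $\Omega^m$, an optimal
location exists for each $\tau$ and $t$.
\end{theorem}

\begin{proof}
By \eqref{column},
\[
\|\Psi(\tau)\|_{2p}^2\le\gamma:=\lambda^2\Big(\|G\|_p+\int_a^b\|C(s)\|_{2p}^2\,ds\Big)
<\infty .
\]
So \eqref{factor}, \eqref{holder} and Lemma \ref{ls} give $\|\Pi_r(\tau|t)\|_p\le\gamma$
and, together with \eqref{cs},
\[
\|\Pi_r(\tau|t)-\Pi_{\tilde r}(\tau|t)\|_p
\le\gamma\,\|\Lambda_r(t)-\Lambda_{\tilde r}(t)\|
\le\gamma\kappa\,\|\Psi\|_{L^2}\|B_r-B_{\tilde r}\|_{L^\infty}.
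\]
If $\ell$ is continuous, it attains its infimum on the compact set $\Omega^m$.
\end{proof}

For $\tau=t$ this gives \cite[Theorems 2.2 and 2.7]{WJE}.

\section{Convergence of optimal actuator locations}\label{sec:conv}

We now replace $X$ by finite-dimensional subspaces $X_n$ with orthogonal projections
$\Pn$. The $n$-th problem consists of an evolution operator $T_n$ on $X_n$, input
operators $B_{r,n}\in L_s^\infty(a,b;U,X_n)$, a self-adjoint nonnegative
$G_n\in\mathcal L(X_n)$, the output operator $C|_{X_n}$ and the weight $F$. An operator
$S$ defined on $X_n$ is identified with $S\Pn$. With this convention
\[
\Psi_n(t)x=\big(G_n^{1/2}T_n(b,t)x,\ \one_{[t,b]}(\cdot)\,C(\cdot)T_n(\cdot,t)x\big)
\]
maps $X$ into the same space $Z$ as before, and $\Psi_n(t)=\Psi_n(t)\Pn$. We define
$\Lambda_{r,n}$, $\Pi_{r,n}$, $\ell_n$ and $\hat\ell_n$ from $\Psi_n$ and $B_{r,n}$ as in
Section \ref{sec:ex}. Our assumptions, for a given $p$, are the following.
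\begin{itemize}
\item[(h1)] $T$ and all $T_n$ have a common bound $\lambda$ on $\Gamma$, and
$T_n^*(t,s)x\to T^*(t,s)x$ for all $x\in X$ and $(t,s)\in\Gamma$.
\item[(h2)] $C(s)$ is compact for almost every $s$. If $p=1$, then \eqref{N} holds.
\item[(h3)] $\|G_n-G\|_p\to0$. In particular, $G$ is compact.
\item[(h4)] $\beta:=\sup_r\|B_r\|_{L^\infty}<\infty$ and
$\eta_n:=\sup_r\|B_{r,n}-\Pn B_r\|_{L^\infty}\to0$.
\end{itemize}

We need two known facts. The second is the inequality of \cite{PS}, with its usual proof.

\begin{lemma}\label{ideal}
\begin{enumerate}
\item Let $S$ be a compact operator on $X$, with values in a Hilbert space, such that
$\|S\|_{2p}<\infty$. If $V_n\in\mathcal L(X)$ are uniformly bounded and $V_n^*\to0$
strongly, then $\|SV_n\|_{2p}\to0$.
\item If $A,\tilde A\in\mathcal L(X)$ are compact, self-adjoint and nonnegative, then
$\|A^{1/2}-\tilde A^{1/2}\|_{2p}^2\le\|A-\tilde A\|_p$.
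\end{enumerate}
\end{lemma}

\begin{proof}
1. If $S=\langle\cdot,e\rangle y$, then $\|SV_n\|_{2p}=\|V_n^*e\|\|y\|\to0$. The general
case follows because $S$ is a $\|\cdot\|_{2p}$-limit of finite sums of such operators and
the $V_n$ are uniformly bounded.

2. Let $S_\pm=A^{1/2}\pm\tilde A^{1/2}$. Then $-S_+\le S_-\le S_+$ and
$2(A-\tilde A)=S_-S_++S_+S_-$. For an orthonormal basis with $S_-e_j=\mu_je_j$ we get
\[
|\langle e_j,(A-\tilde A)e_j\rangle|=|\mu_j|\,\langle e_j,S_+e_j\rangle\ge\mu_j^2 .
\]
Take the supremum over $j$ if $p=\infty$, and the sum if $p=1$.
\end{proof}

\begin{theorem}\label{uniform}
Under {\rm(h1)--(h4)}, for all $\tau,t\in[a,b]$,
\[
\varepsilon_n:=\sup_{r\in\Omega^m}\|\Pi_{r,n}(\tau|t)-\Pi_r(\tau|t)\|_p\longrightarrow0,
\qquad n\to\infty .
\]
\end{theorem}

\begin{proof}
Put $V_n=T_n-T$ and $d_n(s)=\|\Psi_n(s)-\Psi(s)\|_{2p}$. By \eqref{column} and Lemma
\ref{ideal}.2,
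\[
d_n(s)^2\le\Big(\lambda\|G_n-G\|_p^{1/2}+\|G^{1/2}V_n(b,s)\|_{2p}\Big)^2
+\int_s^b\|C(\sigma)V_n(\sigma,s)\|_{2p}^2\,d\sigma .
\]
The integrand is at most $4\lambda^2\|C(\sigma)\|_{2p}^2$, and $d_n(s)$ is bounded in $n$
and $s$. By (h1)--(h3), Lemma \ref{ideal}.1 and dominated convergence, $d_n(s)\to0$ for
every $s$. Since $\|\Psi_n(s)-\Psi(s)\|\le d_n(s)$, a second application of dominated
convergence gives $\|\Psi_n-\Psi\|_{L^2}\to0$.

Because $\Psi_n=\Psi_n\Pn$, we have
$\Psi_nB_{r,n}-\Psi B_r=\Psi_n(B_{r,n}-\Pn B_r)+(\Psi_n-\Psi)B_r$. So \eqref{cs} and (h4)
yield
\[
\|\Lambda_{r,n}(t)-\Lambda_r(t)\|
\le\delta_n:=\kappa\big(\eta_n\|\Psi_n\|_{L^2}+\beta\|\Psi_n-\Psi\|_{L^2}\big)
\longrightarrow0 .
\]

Finally, write $N_n=N(\Lambda_{r,n}(t))$ and $N=N(\Lambda_r(t))$, and evaluate $\Psi_n$
and $\Psi$ at $\tau$. By \eqref{factor},
\[
\Pi_{r,n}(\tau|t)-\Pi_r(\tau|t)
=(\Psi_n-\Psi)^*N_n\Psi_n+\Psi^*N_n(\Psi_n-\Psi)+\Psi^*(N_n-N)\Psi .
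\]
By \eqref{holder} and Lemma \ref{ls}, the $p$-norm of this operator is at most
\[
d_n(\tau)\big(2\|\Psi(\tau)\|_{2p}+d_n(\tau)\big)+\delta_n\|\Psi(\tau)\|_{2p}^2 ,
\]
which does not depend on $r$ and tends to zero.
\end{proof}

For $\tau=t$ and operators that do not depend on $r$, this gives
\cite[Theorems 3.2 and 3.5]{WJE}. As the convergence is uniform in $r$, the statement
about locations follows at once.

\begin{theorem}\label{locations}
Assume {\rm(h1)--(h3)}, let $r\mapsto B_r$ be continuous on $\Omega^m$ in
$\|\cdot\|_{L^\infty}$, and let $B_{r,n}=\Pn B_r$. Fix $\tau,t\in[a,b]$. Then the set
$\hat\Omega$ of optimal locations is not empty, each approximation has an optimal
location $\hat r_n$, and for every choice of these
\[
\hat\ell_n\to\hat\ell,\qquad \ell(\hat r_n)\to\hat\ell,\qquad
\operatorname{dist}(\hat r_n,\hat\Omega)\to0 .
\]
In particular, a subsequence of $(\hat r_n)$ converges to an optimal location. If
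$\hat\Omega=\{\hat r\}$, then $\hat r_n\to\hat r$.
\end{theorem}

\begin{proof}
By Theorem \ref{existence}, $\ell$ and $\ell_n$ are continuous and have minimizers.
Condition (h4) holds with $\eta_n=0$, so $\sup_r|\ell_n(r)-\ell(r)|\le\varepsilon_n\to0$
by Theorem \ref{uniform}. Therefore $|\hat\ell_n-\hat\ell|\le\varepsilon_n$ and
$\hat\ell\le\ell(\hat r_n)\le\hat\ell+2\varepsilon_n$. By continuity of $\ell$, every
cluster point of $(\hat r_n)$ lies in $\hat\Omega$. The remaining claims follow from the
compactness of $\Omega^m$.
\end{proof}

For $\tau=t$ this gives \cite[Theorems 3.3 and 3.6]{WJE}. Of the assumptions made there,
(a1)(i), (a2), (a3) and the compactness of $B_r(s)$ have not been used.

\section{Kalman filter and smoother and their duality to the LQ problem}\label{sec:dual}

Let $M$ be an evolution operator on $X$, and consider the system
\begin{align*}
x(t)&=M(t,a)x(a)+\int_a^tM(t,s)D(s)\omega(s)\,ds,\\
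y(t)&=H_r(t)x(t)+E(t)\nu(t),
\end{align*}
with $H_r\in L_s^\infty(a,b;X,\mathcal Y)$. The initial state has covariance $P_0$. A known
input or a known mean of $x(a)$ only shifts the means and does not affect the estimation
error, so we take both to be zero. The white noises $\omega$ and $\nu$ take values in a
space $\mathcal E$ and have covariances $W$ and $V$. We put $Q=DWD^*$ and $R=EVE^*$. As
the duality in \cite[Section 4]{WJE} requires, $Q$, $R$ and $R^{-1}$ are strongly
measurable and essentially bounded.

White noise has its usual meaning. For $h\in X$, $f\in L^2(a,b;X)$ and
$g\in L^2(a,b;\mathcal Y)$, the centered random variables
\begin{equation}\label{noise}
\langle h,x(a)\rangle,\qquad\int_a^b\langle f,D\omega\rangle\,ds,\qquad
\int_a^b\langle g,E\nu\rangle\,ds
\end{equation}
depend linearly on $h$, $f$ and $g$, are mutually uncorrelated, and have the variances
$\langle h,P_0h\rangle$, $\int_a^b\langle f,Qf\rangle ds$ and
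$\int_a^b\langle g,Rg\rangle ds$.

Let $a\le\tau\le t\le b$. The optimal linear unbiased estimate $\hat x(\tau|t)$ is
characterized by the Wiener--Hopf condition: for each $h\in X$, the variable
$\langle h,\hat x(\tau|t)\rangle$ is the orthogonal projection of
$\langle h,x(\tau)\rangle$ onto the linear functionals of the observations on $[a,t]$.
Thus the covariance $P_r(\tau|t)$ of the error $x(\tau)-\hat x(\tau|t)$ is given by
\begin{equation}\label{cov}
\langle h,P_r(\tau|t)h\rangle=\min_{u\in L^2(a,t;\mathcal Y)}
\mathbf E\Big(\langle h,x(\tau)\rangle+\int_a^t\langle u(s),y(s)\rangle\,ds\Big)^2 .
\end{equation}
The case $\tau=t$ is the Kalman filter and the case $\tau<t$ the Kalman smoother. In
\cite{WJE} the same estimates are written as integrals of the innovation
$\iota(s)=y(s)-H_r(s)\hat x(s|s)$. This makes no difference: $y=(I+\mathcal V)\iota$ for a
Volterra operator $\mathcal V$ with bounded kernel, and $I+\mathcal V$ is invertible on
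$L^2(a,t;\mathcal Y)$, so $y$ and $\iota$ have the same linear functionals.

Write $s'=a+b-s$. The \emph{dual problem} has $U=\mathcal Y$ and
\begin{equation}\label{dual}
T(t,s)=M^*(s',t'),\quad B_r(s)=H_r^*(s'),\quad F(s)=R(s'),\quad G=P_0,
\end{equation}
together with any $C\in L_s^\infty(a,b;X,Y)$ such that $C^*(s)C(s)=Q(s')$. One may take
$Y=X$ and $C(s)=Q(s')^{1/2}$, which is strongly measurable as a uniform limit of
polynomials in $Q(s')$. The function $B_r$ is strongly measurable by Pettis' theorem.

\begin{theorem}\label{duality}
For $a\le\tau\le t\le b$ we have $P_r(\tau|t)=\Pi_r(\tau'|t')$, where $\Pi_r$ is the
operator \eqref{factor} of the dual problem.
\end{theorem}

\begin{proof}
Given $h$ and $u$, define for $\sigma\in[a,b]$
\[
z(\sigma)=\one_{[a,\tau]}(\sigma)M^*(\tau,\sigma)h
+\one_{[a,t]}(\sigma)\int_\sigma^tM^*(s,\sigma)H_r^*(s)u(s)\,ds .
\]
Insert the system equations into the random variable in \eqref{cov}. The variables
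\eqref{noise} are bounded linear functions of $h$, $f$ and $g$ in the mean square norm, so
the order of integration may be changed. The result is
\[
\langle z(a),x(a)\rangle+\int_a^b\langle z,D\omega\rangle\,d\sigma
+\int_a^t\langle u,E\nu\rangle\,ds .
\]
Put $\tilde z(s)=z(s')$ and $\tilde u(s)=u(s')$. By \eqref{dual},
$(G^{1/2}\tilde z(b),C\tilde z)=\Psi(\tau')h+\Lambda_r(t')\tilde u$. Hence the variance of
the variable above is
\[
\langle z(a),P_0z(a)\rangle+\int_a^b\langle z,Qz\rangle\,d\sigma
+\int_a^t\langle u,Ru\rangle\,ds
=\|\Psi(\tau')h+\Lambda_r(t')\tilde u\|^2+\|\tilde u\|_F^2 .
\]
By Lemma \ref{ls}, its minimum over $u$ is $\langle h,\Pi_r(\tau'|t')h\rangle$.
\end{proof}

\section{Optimal observation locations for the Kalman filter and smoother}\label{sec:obs}

An observation location is optimal for given $\tau\le t$ if it minimizes
$\ell(r)=\|P_r(\tau|t)\|_1$. In this section we assume
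\begin{equation}\label{Nstar}\tag{N$^*$}
P_0\text{ is nuclear}\quad\text{and}\quad\int_a^b\|Q(s)\|_1\,ds<\infty .
\end{equation}
The integral is finite if $\dim\mathcal E<\infty$, since $Q(s)$ then has rank at most
$\dim\mathcal E$.

\begin{theorem}\label{obs-existence}
Under \eqref{Nstar}, the operators $P_r(\tau|t)$, $a\le\tau\le t\le b$, are nuclear, and
there is a constant $c$ with
\[
\|P_r(\tau|t)-P_{\tilde r}(\tau|t)\|_1\le c\,\|H_r-H_{\tilde r}\|_{L^\infty}.
\]
If $r\mapsto H_r$ is continuous on $\Omega^m$ in $\|\cdot\|_{L^\infty}$, an optimal
observation location exists for each $\tau\le t$.
\end{theorem}

\begin{proof}
Since $\|C(s)\|_2^2=\|Q(s')\|_1$, the dual problem satisfies \eqref{N}. Apply Theorems
\ref{duality} and \ref{existence}.
\end{proof}

Next let $M_n$ be evolution operators on $X_n$, let $D_n=\Pn D$ and $H_{r,n}=H_r\Pn$, and
let $P_{0,n}$ be the initial covariance on $X_n$. We denote the resulting error
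covariances by $P_{r,n}(\tau|t)$ and put $\ell_n(r)=\|P_{r,n}(\tau|t)\|_1$.

\begin{theorem}\label{obs-convergence}
Assume \eqref{Nstar}, $\|P_{0,n}-P_0\|_1\to0$ and $\sup_r\|H_r\|_{L^\infty}<\infty$.
Suppose that the $M_n$ have a common bound on $\Gamma$ and that $M_n(t,s)\to M(t,s)$
strongly for all $(t,s)\in\Gamma$. Then for $a\le\tau\le t\le b$
\[
\sup_{r\in\Omega^m}\|P_{r,n}(\tau|t)-P_r(\tau|t)\|_1\longrightarrow0 .
\]
If $r\mapsto H_r$ is continuous on $\Omega^m$ in $\|\cdot\|_{L^\infty}$, all conclusions
of Theorem \ref{locations} hold for the minimal costs and the optimal observation
locations.
\end{theorem}

\begin{proof}
The dual of the $n$-th problem has $T_n(t,s)=M_n^*(s',t')$, $B_{r,n}=\Pn B_r$ and
$G_n=P_{0,n}$. Its output operator can be taken to be $C|_{X_n}$, because
$D_nWD_n^*=\Pn Q\Pn$. So it is an approximation of the dual problem in the sense of
Section \ref{sec:conv}, and (h1)--(h4) hold with $p=1$. Apply Theorems \ref{duality},
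\ref{uniform} and \ref{locations}.
\end{proof}

Theorem \ref{obs-existence} gives \cite[Theorems 6.1 and 6.2]{WJE}, and Theorem
\ref{obs-convergence} gives \cite[Theorems 6.3 and 6.4]{WJE}. Neither requires
$\mathcal Y$ to be finite-dimensional.

\section{Examples}\label{sec:examples}

The four examples below correspond to the four corrections listed in the introduction. In
all of them $[a,b]=[0,3]$, $\Omega^m=[0,1]$, $U=Y=\mathbb R$ and $F=1$. In the first two
we also take $X=\mathbb R$, $C=0$, $G=1$ and $T(t,s)=e^{\alpha(t-s)}$. Then \eqref{factor}
gives
\[
\Pi_r(t)=e^{2\alpha(3-t)}\Big(1+\int_t^3e^{2\alpha(3-s)}B_r(s)^2\,ds\Big)^{-1},
\]
and the optimal locations are those that maximize the integral.

\begin{example}\label{ex1}
Let $\alpha=0$. The family with $B_r=r$ for $r<1$ and $B_1=0$ is continuous at $r_0=0$,
but has no optimal location for any $t<3$. Now take the continuous family
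\begin{equation}\label{family}
B_r=r\,\one_{[0,2)}+(1-r)\,\one_{[2,3]} .
\end{equation}
Its set of optimal locations is $\{1\}$ for $t=0$, $\{0,1\}$ for $t=1$, and $\{0\}$ for
$t=2$. No location is optimal for all initial times.
\end{example}

\begin{example}
Take \eqref{family} with $\alpha=0$ and $t=1$. Approximate it on $X_n=X$ by replacing
$\alpha$ with $\alpha_n=(-1)^n/n$. The integral to be maximized is a positive multiple of
$e^{2\alpha_n}r^2+(1-r)^2$. Its only maximizer is $\hat r_n=1$ for even $n$ and
$\hat r_n=0$ for odd $n$. Thus $(\hat r_n)$ diverges, although all assumptions of
\cite[Theorems 3.3 and 3.6]{WJE} hold.
\end{example}

\begin{example}
Let $X$ have the orthonormal basis $(e_j)_{j\ge1}$ and let
$X_n=\operatorname{span}(e_1,\dots,e_n)$. Take $T=I$, $T_n=\Pn$, $B_r=0$, $C=0$, $G=0$ and
$G_n=\langle\cdot,e_n\rangle e_n$. Then $G_n\to G$ strongly, and all assumptions of
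\cite[Theorems 3.2 and 3.3]{WJE} hold. However, $\Pi_{r,n}(t)=G_n$ and $\Pi_r(t)=0$, so
$\hat\ell_n=1$ and $\hat\ell=0$. In general, (h3) is necessary for the conclusion of
Theorem \ref{uniform}, since $\Pi_{r,n}(b)=G_n$ and $\Pi_r(b)=G$.
\end{example}

\begin{example}
Let $X_n=X=\mathbb R$, $T=1$, $B_r=0$, $C=1$ and $G_n=G=0$. Choose continuous functions
$\phi_n\ge1$ that equal $1$ outside $(0,1/n)$ and satisfy $\int_0^3\phi_n^2\,ds\ge n$. Put
$T_n(t,s)=\phi_n(t)/\phi_n(s)$. At each fixed $(t,s)$ we have $T_n(t,s)=1$ for large $n$,
but $\Pi_{r,n}(0)=\int_0^3\phi_n^2\,ds\to\infty$. So a bound on $T_n$ that depends on
$(t,s)$ is not enough.
\end{example}

\end{document}
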